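\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Distributed ADMM with Sampled Neighbors:\\
A Corrected Convergence Theorem and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit SCCD-ADMM, a distributed alternating direction method of
multipliers (ADMM) of Tian et al.\ in which every node listens to a random
sample of its neighbors. Their main theorem asserts convergence to the
optimum in expectation, at a linear rate under a rank condition. We show that
both assertions are false as stated, so the theorem cannot be proved at full
strength. We prove a corrected theorem instead, from one energy inequality.
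If the sampled increments sum to zero over the network and obey a variance
bound, the iterates converge in mean square for every convex regularizer. For
smooth regularizers, the $\ell_1$-norm, and the $\ell_2$-norm except at one
value of its weight, the error decays exponentially in the sum of the step
sizes. For quadratic objectives, the means of the unmodified algorithm
converge at this rate without either condition on the increments. Three
explicit examples mark the limits of these results.
\end{abstract}

\begin{IEEEkeywords}
ADMM, distributed optimization, neighbor sampling, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}
When data are spread over a network, exchanging messages can cost more than
processing them. This has motivated algorithms that use only a few links per
iteration. Their standard task is
\begin{equation}\label{problem}
\min_{x\in\R^M}\ \sum_{i=1}^N\phi_i(x),\qquad \phi_i=f_i+\lambda r,
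\end{equation}
where the smooth loss $f_i$ is known only to node $i$, and $r$ is a common
regularizer with weight $\lambda\ge0$.

For ADMM with full communication, the theory is well developed. Shi et
al.\ \cite{Shi} obtained a linear rate for smooth, strongly convex
objectives, and Chang et al.\ \cite{Chang} did so with inexact local steps.
Hong and Chang \cite{Hong} treated randomly activated links. For nonsmooth
objectives, Latafat et al.\ \cite{Latafat} and Yuan and Xiao \cite{Yuan}
derived linear rates for related methods from error bounds. Tian et
al.\ \cite{Tian} introduced SCCD-ADMM, where each node replaces the sum over
its neighbors by an unbiased importance-sampling estimate. Their Theorem~1
states that
\begin{itemize}
\item[(a)] the local variables converge to the solution of \eqref{problem} in
expectation, and
\item[(b)] the convergence is linear if the local feature matrices have full
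column rank.
\end{itemize}

In this paper, we show that neither statement holds under the hypotheses of
\cite{Tian}, and we give a short proof of a corrected version. The main
obstacle is that the dual variables must sum to zero at a solution. When the
nodes sample separately, this sum is only a martingale of mean zero, and the
algorithm never corrects its fluctuations.

Our analysis uses several known ideas. Without sampling, the iteration is an
instance of the primal-dual method of Chambolle and Pock \cite{CP}, and our
energy is the usual one for that method \cite{He}, written in node variables.
We claim no novelty for it. Keeping noisy dual variables in the range of the
Laplacian is familiar from compressed communication \cite{Kovalev}. Our
Lemma~\ref{bound} is an error bound of the type in
\cite[Assumption~4]{Yuan}. There it is verified through theorems of Robinson
and Hoffman and then converted into metric subregularity. Here it is proved
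directly and inserted into the energy inequality. On the negative side, the
accumulation of noise in a conserved sum is known for gradient tracking
\cite{Noise}, and Liu et al.\ \cite{Liu} exhibit bias caused by passing
unbiased samples through a nonlinear primal-dual update. A sublinear example
for a different algorithm, with regularizer $|x|^{3/2}$, appears in
\cite[Remark~4]{Yuan}.

Our results are the following.
\begin{itemize}
\item One inequality gives mean-square convergence and a rate for balanced
sampling. The proof needs no edge multipliers, no feature matrices and no
outside convergence theorem. For full communication, it keeps the step-size
threshold of \cite{Tian}.
\item For the unmodified algorithm, the means converge when the objectives
are quadratic. For smooth objectives, the expected error can tend to zero
only if the sampling is balanced.
\item Statement (a) fails on three nodes. Statement (b) fails for the step
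sizes prescribed in \cite{Tian}, and it can fail for constant step sizes too.
\end{itemize}

Section~\ref{prelim} fixes the setting, and Section~\ref{derivation} rewrites
the iteration and describes a balanced sampling rule. Section~\ref{analysis}
contains the theorems, Section~\ref{examples} the counterexamples, and
Section~\ref{conclusion} the closing remarks.

\section{Preliminary}\label{prelim}
\subsection{Network Model and Assumptions}
The network is a connected undirected graph on $N\ge2$ nodes, with neighbor
sets $\mathcal N_i$ and maximum degree $d_{\max}$. Local vectors are stacked
as $x=(x_1,\dots,x_N)$, and $\phi(x)=\sum_i\phi_i(x_i)$. We write $\|\cdot\|$
for the Euclidean norm and $\|x\|_G^2=\langle x,Gx\rangle$. The Laplacian
$(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$ has range
\[
Z=\Big\{p:\ \sum_i p_i=0\Big\}.
\]
Its smallest positive eigenvalue is $\lambda_2$ and its largest is
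$\lambda_{\max}$. The algorithm has a penalty $c>0$ and deterministic step
sizes $\eta_k>0$. Put $\rho_k=2/\eta_k$. The following assumptions are in
force throughout.

\begin{assumption}
The function $r:\R^M\to\R$ is convex.
\end{assumption}
\begin{assumption}
Each $f_i$ is $\sigma$-strongly convex, with $\sigma>0$, and has a Lipschitz
gradient.
\end{assumption}
\begin{assumption}\label{steps}
We have $\rho_k>c\lambda_{\max}$ for all $k$, and
$\limsup_k(\rho_k-\rho_{k-1})\le0$.
\end{assumption}

Apart from the last condition, these are hypotheses of
\cite[Theorem~1]{Tian}. The last condition holds for constant steps and for
the schedule $\eta_k=D/\sqrt{2k}$ prescribed there. It implies $\rho_k=O(k)$,
and hence $\sum_k1/\rho_k=\infty$. The assumption on unit costs in
\cite{Tian} plays no part in convergence.

Let $x^*$ denote the unique solution of \eqref{problem}, and also the stack
of $N$ copies of it. Define
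\[
Q=-\partial\phi(x^*),\qquad P=Q\cap Z .
\]
The closed convex set $P$ of dual solutions is nonempty. Indeed, optimality
gives $u\in\partial r(x^*)$ with $\sum_i\nabla f_i(x^*)+N\lambda u=0$, so $P$
contains the point
\begin{equation}\label{dual}
p^\circ=\big(-\nabla f_i(x^*)-\lambda u\big)_{i=1}^N .
\end{equation}

\subsection{SCCD-ADMM}
Starting from $x^0=p^0=0$, the updates \cite[(7a), (7c)]{Tian} read
\begin{subequations}\label{alg}
\begin{align}
p^k&=p^{k-1}+cg^k,\label{pup}\\
x^k&=\arg\min_x\Big\{\phi(x)+\langle p^k+cg^k,x\rangle
      +\frac{\rho_k}{2}\|x-x^{k-1}\|^2\Big\}.\label{xup}
\end{align}
\end{subequations}
To form $g^k$, node $i$ chooses a sample size $n_i\le|\mathcal N_i|$, makes
$n_i$ draws from a distribution $(w_{ij})_{j\in\mathcal N_i}$, and sets
\begin{equation}\label{onesided}
g_i^k=\sum_{j\text{ drawn by }i}\frac{x_i^{k-1}-x_j^{k-1}}{n_iw_{ij}} .
\end{equation}
Both $n_i$ and $w_{ij}$ may vary with $k$. The weights derived in
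\cite[(10)]{Tian} are $w_{ij}\propto\|x_i^{k-1}-x_j^{k-1}\|$, which we take
to be uniform if all these distances vanish. The variant \cite[(11)]{Tian}
uses the last stored value of $x_j$.

The sample sizes and draws up to a given time form a \emph{history}, and the
weights are functions of the history. There are finitely many histories at
each time, so all expectations below are finite sums. Let $\E_k$ denote
expectation given everything that precedes the draws of iteration $k$. As in
\cite{Tian}, the estimate is always required to be unbiased:
\begin{equation}\label{unbiased}
\E_k\,g^k=Lx^{k-1}.
\end{equation}
Rule \eqref{onesided} is unbiased if $w_{ij}>0$ whenever
$x_i^{k-1}\ne x_j^{k-1}$. The exact choice $g^k=Lx^{k-1}$ is called
DSCCD-ADMM in \cite{Tian}.

\section{Algorithm Derivation}\label{derivation}
\subsection{Update Rules in Error Form}
By \eqref{xup}, there is $s^k\in\partial\phi(x^k)$ such that
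\begin{equation}\label{opt}
s^k+p^k+cg^k+\rho_k(x^k-x^{k-1})=0 .
\end{equation}
Let $B=cL$ and $H_k=\rho_kI-B\succ0$, and introduce
\[
e^k=x^k-x^*,\qquad \Delta^k=x^k-x^{k-1},\qquad
y^k=p^k+Bx^k,\qquad \xi^k=cg^k-Bx^{k-1}.
\]
Then $\E_k\xi^k=0$. Since $Bx^*=0$, equations \eqref{pup} and \eqref{opt}
become
\begin{subequations}\label{err}
\begin{gather}
y^k-(y^{k-1}+\xi^k)=Be^k,\label{erra}\\
s^k+y^k+H_k\Delta^k+\xi^k=0.\label{errb}
\end{gather}
\end{subequations}

\subsection{Balance the Sampled Increments}\label{balance}
We call an estimate \emph{balanced} if $g^k\in Z$ almost surely for all $k$.
It has \emph{variance level} $\nu$ if, for all $k$,
\begin{equation}\label{variance}
\E_k\|\xi^k\|^2\le c^2\nu\|e^{k-1}\|^2 .
\end{equation}
DSCCD-ADMM is balanced with $\nu=0$.

Rule \eqref{onesided} can be balanced at the price of one reply per draw.
When $i$ draws $j$, add half of the corresponding term of \eqref{onesided} to
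$g_i^k$, and subtract the other half from $g_j^k$. In expectation, each
endpoint of the edge $ij$ then contributes $\frac12(x_i^{k-1}-x_j^{k-1})$ to
$g_i^k$, so \eqref{unbiased} persists.

Suppose that the draws are independent and that all $n_i\ge n$. Bounding each
variance by a second moment gives, with $x=x^{k-1}$,
\[
\E_k\|g^k-Lx\|^2\le\frac1{2n}\sum_i\sum_{j\in\mathcal N_i:\,x_j\ne x_i}
\frac{\|x_i-x_j\|^2}{w_{ij}} .
\]
For uniform weights, the inner sum is at most
$d_{\max}\sum_{j\in\mathcal N_i}\|x_i-x_j\|^2$. By Cauchy--Schwarz, the same
holds for the weights \cite[(10)]{Tian}. Since
$\sum_i\sum_{j\in\mathcal N_i}\|x_i-x_j\|^2=2\|e^{k-1}\|_L^2$, both choices
have variance level $\nu=d_{\max}\lambda_{\max}/n$.

\section{Performance Analysis}\label{analysis}
We first prove the corrected forms of (a) and (b). We then return to the
unmodified rule \eqref{onesided}.

\begin{theorem}\label{conv}
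Let the estimate be balanced with variance level $\nu$, where
$5c\nu<2\sigma\lambda_2$. Then $\sum_k\E\|x^k-x^*\|^2<\infty$. In particular,
every $x_i^k$ converges to $x^*$ in mean square and almost surely.
\end{theorem}

\begin{proof}
Balance keeps $y^k$ and $\xi^k$ in $Z$, where the pseudoinverse $B^\dagger$
defines a norm. Let $d(y)$ be the distance from $y\in Z$ to $P$ in this norm.
Fix $k\ge2$, and let $p^*\in P$ be nearest to $y^{k-1}$.

Strong convexity gives $\langle s^k+p^*,e^k\rangle\ge\sigma\|e^k\|^2$. By
\eqref{errb}, this says
\[
\sigma\|e^k\|^2+\langle e^k,H_k\Delta^k\rangle
+\langle y^k-p^*,B^\dagger Be^k\rangle\le-\langle\xi^k,e^k\rangle ,
\]
where $B^\dagger B$ may be inserted because $y^k-p^*\in Z$. Substitute
\eqref{erra} for $Be^k$, and apply
$2\langle a,G(a-b)\rangle=\|a\|_G^2+\|a-b\|_G^2-\|b\|_G^2$ to both inner
products on the left. After dropping one square, we obtain
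\begin{equation}\label{key}
\begin{aligned}
&2\sigma\|e^k\|^2+\|e^k\|_{H_k}^2+\|\Delta^k\|_{H_k}^2+d(y^k)^2\\
&\qquad\le\|e^{k-1}\|_{H_k}^2+\|y^{k-1}-p^*+\xi^k\|_{B^\dagger}^2
-2\langle\xi^k,e^k\rangle .
\end{aligned}
\end{equation}

Now apply $\E_k$. The middle term on the right contributes at most
$d(y^{k-1})^2+\E_k\|\xi^k\|^2/(c\lambda_2)$. For the last term, write
$x^k=T(\xi^k)$ with
\[
T(\xi)=\prox_{\phi/\rho_k}\big(x^{k-1}-(y^{k-1}+Bx^{k-1}+2\xi)/\rho_k\big).
\]
Proximal maps are nonexpansive, $T(0)$ is known before the draws, and
$\rho_k>c\lambda_2$. Hence
\[
-2\E_k\langle\xi^k,e^k\rangle=-2\E_k\langle\xi^k,T(\xi^k)-T(0)\rangle
\le\frac4{c\lambda_2}\E_k\|\xi^k\|^2 .
\]
By \eqref{variance}, the two noise terms total at most
$(5c\nu/\lambda_2)\|e^{k-1}\|^2$.

Define $\epsilon>0$ by $3\epsilon=2\sigma-5c\nu/\lambda_2$, and set
\[
V_k=\|e^k\|_{H_k}^2+(2\sigma-\epsilon)\|e^k\|^2+d(y^k)^2,\qquad
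R_k=\|\Delta^k\|_{H_k}^2+\epsilon\|e^k\|^2+\epsilon\|e^{k-1}\|^2 .
\]
For all large $k$, Assumption~\ref{steps} gives
$H_k\preceq H_{k-1}+\epsilon I$, and then \eqref{key} yields
\begin{equation}\label{descent}
\E V_k+\E R_k\le\E V_{k-1}.
\end{equation}
Since $V_k\ge0$, summing over $k$ proves the theorem.
\end{proof}

For DSCCD-ADMM the variance condition is empty, so Theorem~\ref{conv} gives
(a) for every convex $r$.

A rate follows from \eqref{descent} once $R_k$ controls $V_k$. Call the
problem \emph{regular} if $r$ has a Lipschitz gradient, or $r=\|\cdot\|_1$,
or $r=\|\cdot\|_2$ and $N\lambda\ne\|\sum_i\nabla f_i(0)\|$. The next lemma
supplies the control. Its box case is an elementary instance of Hoffman's
bound \cite{Hoffman}, and its ball case is the standard interior-point
argument for linear regularity (cf.\ \cite{BB}).

\begin{lemma}\label{bound}
For a regular problem, there is a constant $K$ such that
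\[
\dist(y,P)\le K\big(\|x-x^*\|+\|s+y\|\big)
\quad\text{for all }x,\ s\in\partial\phi(x),\ y\in Z .
\]
\end{lemma}

\begin{proof}
First, $\dist(-s,Q)\le K_1\|x-x^*\|$ for some $K_1$. This is immediate for
smooth $r$. For the two norms, it holds near $x^*$, because there either
$\partial r(x_i)\subseteq\partial r(x^*)$ or $r$ is smooth. It holds away
from $x^*$ because their subgradients are bounded. Thus
$\dist(y,Q)\le\|s+y\|+K_1\|x-x^*\|$, and it remains to bound $\dist(y,P)$ by
a multiple of $\dist(y,Q)$. Let $y'$ be the projection of $y$ onto $Q$.

If $r$ is differentiable at $x^*$, then $Q=P$ is a single point.

If $r=\|\cdot\|_1$, then $Q$ is a box. In each of the $M$ coordinates, move
the $N$ entries of $y'$ in a common direction, within their intervals, until
they sum to zero. This is possible because $P\ne\emptyset$. The total
movement is $\|\sum_iy_i'\|_1\le\|y'-y\|_1$, so
$\dist(y,P)\le2\|y'-y\|_1$.

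Otherwise $r=\|\cdot\|_2$ and $x^*=0$. Regularity forces $\lambda>0$ and
$\|u\|<1$ in \eqref{dual}, so the bounded set $Q$ contains a closed ball of
some radius $a>0$ about $p^\circ$. We may assume $t=\|y-y'\|>0$. The point
$z=(ay+tp^\circ)/(a+t)$ lies in $Z$. It also lies in $Q$, being a convex
combination of $y'$ and $p^\circ+a(y-y')/t$. Finally,
$\|y-z\|=(t/a)\|z-p^\circ\|\le t\operatorname{diam}(Q)/a$.
\end{proof}

\begin{theorem}\label{rate}
In the setting of Theorem~\ref{conv}, let the problem be regular. Then there
are $C,\delta>0$ such that
\[
\E\|x^k-x^*\|^2\le C\exp\Big(-\delta\sum_{l=1}^k\eta_l\Big)
\quad\text{for all }k.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{bound}, equation \eqref{errb} and $H_k\preceq\rho_kI$ give
\[
d(y^k)^2\le C_1\big(\|e^k\|^2+\rho_k\|\Delta^k\|_{H_k}^2+\|\xi^k\|^2\big).
\]
With \eqref{variance} and $\rho_k>c\lambda_{\max}$, this shows
$\E V_k\le C_2\rho_k\E R_k$, where $C_1,C_2$ do not depend on $k$. So
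\eqref{descent} gives $(1+\eta_k/(2C_2))\E V_k\le\E V_{k-1}$ for large $k$.
As $\eta_k$ is bounded, the factor on the left is at least
$\exp(\delta\eta_k)$ for some $\delta>0$. Iterate, and use
$V_k\ge\sigma\|e^k\|^2$.
\end{proof}

For constant steps, Theorem~\ref{rate} gives the linear rate in (b), with no
rank condition. For $\eta_k=D/\sqrt{2k}$, it gives a bound of the form
$C\exp(-\delta\sqrt k)$. It also applies to the means of the unmodified
algorithm when the gradients are affine.

\begin{theorem}\label{quadratic}
If every $\phi_i$ is quadratic, then for any unbiased estimate, including
\eqref{onesided}, there are $C,\delta>0$ with
$\|\E x^k-x^*\|^2\le C\exp(-\delta\sum_{l\le k}\eta_l)$ for all $k$.
\end{theorem}

\begin{proof}
Here $\E s^k=\nabla\phi(\E x^k)$ and $\E g^k=L\,\E x^{k-1}$. Taking
expectations in \eqref{pup} and \eqref{opt} shows that $(\E x^k,\E p^k)$ is
the DSCCD-ADMM sequence. Apply Theorem~\ref{rate} with $\nu=0$, with $\phi_i$
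in place of $f_i$, and with $r=0$.
\end{proof}

To see the role of balance, put $S_k=\sum_ip_i^k$ and $m_k=\sum_ie_i^k$. By
\eqref{unbiased}, $S_k$ is a martingale with $S_0=0$. Summing \eqref{opt}
over the nodes gives
\[
\sum_is_i^k+2S_k-S_{k-1}+\rho_k(m_k-m_{k-1})=0 .
\]
Fix a history $h$ of positive probability through iteration $l$, and let
$\mu_k=\E[m_k\mid h]$. Then
\begin{equation}\label{sum}
\E\Big[\sum_is_i^k\,\Big|\,h\Big]+S_l+\rho_k(\mu_k-\mu_{k-1})=0,\qquad k>l.
\end{equation}
An imbalance $S_l$ therefore persists in every later iteration.

\begin{theorem}\label{necessary}
Let $r$ have a Lipschitz gradient. If $\E\|x^k-x^*\|\to0$ for an unbiased
estimate, then that estimate is balanced.
\end{theorem}

\begin{proof}
Since $\sum_i\nabla\phi_i(x^*)=0$, the first term of \eqref{sum} tends to
zero, and so does $\mu_k$. If $S_l\ne0$ on $h$, then
$\langle S_l,\mu_k-\mu_{k-1}\rangle\le-\|S_l\|^2/(2\rho_k)$ for large $k$.
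This contradicts $\mu_k\to0$, because $\sum_k1/\rho_k=\infty$. Hence $S_l=0$
almost surely for every $l$, and $g^l\in Z$ by \eqref{pup}.
\end{proof}

\section{Counterexamples}\label{examples}
The examples below satisfy the hypotheses of \cite[Theorem~1]{Tian}, with
identity feature matrices and the prescribed initialization. They correspond
to gaps in its proof. That proof uses the edge-multiplier recursion of
\cite{Chang}, which forces $S_k=0$, and it averages terms containing $x^k$ as
if $x^k$ did not depend on the current draw. For the rate, it appeals to
\cite[Theorem~1(b)]{Chang}, which concerns constant parameters and no
nonsmooth term.

\subsection{Failure of Convergence in Expectation}
Take the path $1$--$2$--$3$ with $M=1$, $r=|\cdot|$ and any $\lambda\ge0$.
Let
\[
f_i'(x)=\psi(x-1)+i-2-\lambda,\qquad \psi(t)=\min\{t,3t\}.
\]
Each $f_i$ is $1$-strongly convex with a $3$-Lipschitz derivative, and
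$x^*=1$. Use \eqref{onesided} with $n_i=1$, which is what the search
procedure of \cite{Tian} returns on this graph. Allow any weights that are
positive whenever $x_i^{k-1}\ne x_j^{k-1}$, such as \cite[(10)]{Tian}, and
any $c$ and $\eta_k$ satisfying Assumption~\ref{steps}. We claim that
\begin{equation}\label{bias}
\liminf_{k\to\infty}\ \sum_{i=1}^3(\E x_i^k-x^*)\ \ge\ \tfrac13\E|S_2|\ >\ 0 .
\end{equation}

Since $g^1=0$, the first iterate $x_i^1$ is the positive root of
$\psi(x-1)+\rho_1x=2-i$. Thus $x_1^1>x_2^1>x_3^1>0$. At iteration $2$ the end
nodes have no choice, while the increment of the middle node takes each sign
with positive probability. So $S_2$ is not constant, and $\E|S_2|>0$.

Subgradients of $r$ are at most $1$, so $\sum_is_i^k\le am_k$ for both $a=1$
and $a=3$. With $l=2$, equation \eqref{sum} gives
\[
\mu_k+\frac{S_2}{a}\ \ge\ \frac{\rho_k}{\rho_k+a}
\Big(\mu_{k-1}+\frac{S_2}{a}\Big),\qquad k\ge3 .
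\]
The products of the factors $\rho_k/(\rho_k+a)$ tend to zero, because
$\sum_k1/\rho_k=\infty$. Therefore
\[
\liminf_k\mu_k\ge\max\{-S_2,-S_2/3\}=\tfrac13(|S_2|-2S_2).
\]
Averaging over the finitely many histories and using $\E S_2=0$ proves
\eqref{bias}. Hence (a) is false even in its weakest reading,
$\E x_i^k\to x^*$.

The stored-value weights \cite[(11)]{Tian} are covered whenever they stay
positive, and this can be arranged. Take $\lambda=0$. Suppose that, on every
history, $x_2^{k-1}$ differs from all $x_j^l$ with $j\in\{1,3\}$ and
$l\le k-1$. This is true for $k=2$. By \eqref{opt}, an equality $x_2^k=x_j^l$
with $l\le k$ then determines $\rho_k$ (for $l=k$, subtract the equations of
the two nodes). So the property persists, and the weights stay positive, if
each $\rho_k$ avoids finitely many values.

\subsection{Impact of the Step Sizes}
On any connected graph, take $M=1$, $f_i(x)=\frac12(x-2)^2$, $r=|\cdot|$ and
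$\lambda=1$, so that $x^*=1$. All nodes hold the same value at all times.
Thus $g^k=0$ whatever the weights, and \eqref{opt} gives
\[
1-x_i^k=\prod_{l=1}^k\Big(1+\frac{\eta_l}2\Big)^{-1}
\ge\exp\Big(-\frac12\sum_{l=1}^k\eta_l\Big).
\]
The schedule $\eta_k=D/\sqrt{2k}$ satisfies Assumption~\ref{steps} when
$cD\lambda_{\max}<2\sqrt2$, and the error is then at least
$\exp(-D\sqrt{k/2})$. This disproves (b). It also shows that the rate in
Theorem~\ref{rate} is optimal up to the constants $C$ and $\delta$.

\subsection{Impact of the Regularizer}
Take two adjacent nodes, so that the sampling is exact. Let $M=2$,
$r=\|\cdot\|_2$, $\lambda=1$, $c=\frac12$, $\eta_k=1$, and
\[
f_{1,2}(x)=\tfrac12\big\|x-(1,\pm\tfrac14)\big\|^2 .
\]
Then $\rho_k=2>1=c\lambda_{\max}$, $x^*=0$, and
$\|\sum_i\nabla f_i(0)\|=N\lambda$. By symmetry, we may write
$x_{1,2}^k=(u_k,\pm v_k)$ and $p_1^k=(0,\frac14-q_k)$, with
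$q_0=q_1=\frac14$. The iteration becomes
\[
z_k=(1+2u_{k-1},\,q_{k-1}),\qquad
\theta_k=\tfrac13\big(1-\|z_k\|^{-1}\big)_+,\qquad
x_1^k=\theta_kz_k,\qquad q_{k+1}=q_k-\theta_kq_{k-1}.
\]
We show by induction that $0\le u_{k-1}\le\frac14$ and
$0<\frac12q_{k-1}\le q_k\le q_{k-1}\le\frac14$. These bounds hold for $k=1$.
If they hold for $k$, then
\[
0\le\theta_k\le u_k\le\|x_1^k\|=\frac{\|z_k\|-1}{3}
\le\frac{2u_{k-1}+q_{k-1}}3\le\frac14,
\qquad (1-2u_k)q_k\le q_{k+1}\le q_k ,
\]
so they hold for $k+1$.

Suppose that $\sum_k\|x_1^k\|<\infty$. Then $\prod_k(1-2u_k)>0$, so
$q=\inf_kq_k>0$. But then $\|x_1^k\|\ge(\sqrt{1+q^2}-1)/3$ for every $k\ge1$,
a contradiction. The errors are therefore not summable. Thus (b) fails even
with a constant step and no noise, and the excluded value of $\lambda$ cannot
be admitted in Theorem~\ref{rate}.

\section{Conclusion}\label{conclusion}
The convergence theorem of \cite{Tian} is false as stated. For the unmodified
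sampling rule, convergence of the means survives for quadratic objectives.
With balanced increments and a variance bound, the single inequality
\eqref{descent} gives mean-square convergence for every convex regularizer,
and a linear rate for regular problems with constant steps. The examples show
that balance, the dependence on the step sizes, and regularity cannot simply
be dropped. We do not claim that the condition $5c\nu<2\sigma\lambda_2$ is
sharp, and we leave the largest admissible variance undetermined.

\end{document}
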